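# A Short Proof of the Consistency Theorem for Empirical Risk Minimization with Infinite Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muselli and Ruffino showed that strict consistency of Empirical Risk Minimization (ERM) remains equivalent to uniform one-sided convergence when some misclassifications have infinite loss. This equivalence is derived here from two elementary inequalities, using neither Vapnik's theorem for finite risks nor the law of large numbers. A complete proof of the accompanying rate of convergence is also given, with smaller constants.

## 1 Introduction

A classifier is commonly chosen by minimizing its average loss on a training set. The Statistical Learning Theory of Vapnik and Chervonenkis [1, 2] explains when this is justified. Its *key theorem* says that, if the expected risks are bounded, ERM is strictly consistent exactly when the empirical risks converge to them uniformly from one side.

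When the labels in some region are known to be reliable, errors there can be forbidden by making their loss infinite. Muselli and Ruffino [3, Theorem 2] extended the key theorem to this situation. Their proof, the only one we know, separates the classifiers of finite risk from those of infinite risk, connects the two families through three lemmas, and invokes the key theorem in each direction. The proof of the key theorem in [2] requires in turn a grid of risk levels and a union bound for one implication, and an approximate minimizer and the law of large numbers for the other.

In this paper both layers of the argument are replaced by two inequalities, one for each implication, which treat finite and infinite risks together. The first holds because an empirical minimum is biased downwards. The second is the area of a triangle.

These devices are familiar elsewhere. The downward bias is standard in stochastic programming [4], and Shalev-Shwartz et al. [5] combine a one-sided bound with information on the mean to control an absolute error. The triangle is the one used to compare the Lévy and $L^1$ distances between distribution functions. What is contributed here is the observation that, after a truncation, they prove the whole theorem.

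Section 3 contains the entire proof. Sections 4 and 5, on which it does not depend, treat the rate of convergence and a corollary that are stated without proof in [3].

## 2 The framework of strict consistency

Let $\varphi(\cdot,\alpha):D\to\{-1,1\}$, $\alpha\in\Lambda$, be a family of classifiers on $D\subset\mathbb R^d$. Let $z_j=(x_j,y_j)$, $j=1,\dots,l$, be independent examples with common distribution $F$. A nonnegative loss $Q$ determines the expected and empirical risks

$$R(\alpha)=\int Q(z,\alpha)\,dF(z),\qquad R_{emp}(\alpha)=\frac1l\sum_{j=1}^l Q(z_j,\alpha).$$

As in [2, 3], the suprema and infima over $\alpha$ that occur are assumed to be measurable.

**Definition 1.** *ERM is* strictly consistent *if, for every level $c$ such that $\Lambda(c)=\{\alpha\in\Lambda:R(\alpha)\ge c\}$ is nonempty,*

$$\inf_{\alpha\in\Lambda(c)}R_{emp}(\alpha)\xrightarrow[l\to\infty]{\mathbf P}\inf_{\alpha\in\Lambda(c)}R(\alpha).$$

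From now on $Q$ is the binary loss, equal to $1$ if $y\ne\varphi(x,\alpha)$ and to $0$ otherwise. For this loss the key theorem [2, page 88] reads as follows.

**Theorem 1.** *ERM is strictly consistent for $Q$ if and only if, for every $\varepsilon>0$,*

$$\lim_{l\to\infty}\mathbf P\Big\{\sup_{\alpha\in\Lambda}\big(R(\alpha)-R_{emp}(\alpha)\big)>\varepsilon\Big\}=0 .$$

We shall not use this result. It is recovered as the case $C=\emptyset$ of Theorem 2.

## 3 A direct proof for unbounded loss functions

We recall the model of [3]. Fix a set $C$ of reliable examples and a tolerance $\tau>0$. Let $\mu$ be the distribution of $x$, and let

$$T_\alpha=\{x\in D:(x,-\varphi(x,\alpha))\in C\}$$

be the set on which a classifier contradicts $C$. Let $Q'(z,\alpha)$ equal $\infty$ when $z\in C$ is misclassified, and $Q(z,\alpha)$ otherwise. The loss under study is

$$Q_\tau(z,\alpha)=\begin{cases}Q'(z,\alpha)&\text{if }\mu(T_\alpha)\ge\tau,\\ Q(z,\alpha)&\text{if }\mu(T_\alpha)<\tau.\end{cases}$$

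Its risks are denoted by $R_\tau$ and $R_{\tau,emp}$. Definition 1 and the sets $\Lambda(c)$ now refer to these risks, with $c=\infty$ allowed. As is implicit in [3], two infinite risks have difference $0$.

Both risks take values in $[0,1]\cup\{\infty\}$, so we may rename $\infty$ as $2$. Put

$$r(\alpha)=\min\{R_\tau(\alpha),2\},\qquad r_l(\alpha)=\min\{R_{\tau,emp}(\alpha),2\}.$$

Since $\mathbf E\,R_{\tau,emp}(\alpha)=R_\tau(\alpha)$, we have $\mathbf E\,r_l(\alpha)\le r(\alpha)$. Every level set occurs for some $c\in[0,2]$, and for these levels $\Lambda(c)=\{\alpha:r(\alpha)\ge c\}$. Writing $u^+=\max\{u,0\}$, define

$$\Delta_l=\sup_{\alpha\in\Lambda}\big(r(\alpha)-r_l(\alpha)\big)^+,\qquad d_l(c)=\inf_{\Lambda(c)}r-\inf_{\Lambda(c)}r_l .$$

An empty infimum of truncated risks is taken to be $2$, so that $d_l(c)=0$ when $\Lambda(c)$ is empty. The next two lemmas bound each of these quantities by the other.

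**Lemma 1.** *For every $c\in[0,2]$,*

$$\mathbf E\,|d_l(c)|\le 2\,\mathbf E\,\Delta_l. \tag{1}$$

*Proof.* Taking infima over $\Lambda(c)$ in $r\le r_l+\Delta_l$ gives $d_l(c)\le\Delta_l$. Also $\mathbf E\,d_l(c)\ge0$, because $\mathbf E\inf r_l\le\inf\mathbf E\,r_l\le\inf r$. Now take expectations in

$$|d_l(c)|=2d_l(c)^+-d_l(c)\le2\Delta_l-d_l(c).\qquad\square$$

**Lemma 2.** *For every training set,*

$$\Delta_l^2\le2\int_0^2|d_l(c)|\,dc. \tag{2}$$

*Proof.* Suppose $r_l(\alpha)<r(\alpha)$. For each $c$ between these two values, $\alpha$ belongs to $\Lambda(c)$, so $d_l(c)\ge c-r_l(\alpha)$. Hence

$$\int_0^2|d_l(c)|\,dc\ \ge\int_{r_l(\alpha)}^{r(\alpha)}\big(c-r_l(\alpha)\big)\,dc=\frac12\big(r(\alpha)-r_l(\alpha)\big)^2 .$$

Take the supremum over $\alpha$. $\square$

The main theorem of [3] follows.

**Theorem 2.** *For the loss $Q_\tau$, these conditions are equivalent:*

1. *ERM is strictly consistent.*
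2. *For every $\varepsilon>0$,*

$$\lim_{l\to\infty}\mathbf P\Big\{\sup_{\alpha\in\Lambda}\big(R_\tau(\alpha)-R_{\tau,emp}(\alpha)\big)>\varepsilon\Big\}=0. \tag{3}$$

*Proof.* On $[0,1]\cup\{\infty\}$, renaming $\infty$ as $2$ preserves infima, and it does not affect whether $u-v>\varepsilon$ when $0<\varepsilon<1$. Thus condition 1 says that $d_l(c)\to0$ in probability for each $c\in[0,2]$, and condition 2 says that $\Delta_l\to0$ in probability. These variables are bounded by $2$ in absolute value, so convergence in probability, in mean and in mean square coincide.

By (1), condition 2 implies condition 1. Conversely, under condition 1, inequality (2) and bounded convergence give

$$\mathbf E\,\Delta_l^2\le2\int_0^2\mathbf E\,|d_l(c)|\,dc\longrightarrow0.\qquad\square$$

Exchanging $\mathbf E$ with the integral requires no further measurability assumption. Indeed, $d_l$ is a difference of two nondecreasing functions with values in $[0,2]$, so the Riemann sums of $|d_l|$ converge uniformly over training sets.

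Note that the proof applies unchanged to every loss with values in $[0,1]\cup\{\infty\}$. It does not even use the independence of the examples, only that each has distribution $F$.

## 4 An explicit rate of convergence

Let $\Lambda_\tau=\{\alpha:\mu(T_\alpha)<\tau\}$ and $\Lambda_\infty=\Lambda\setminus\Lambda_\tau$. For $\Lambda'\subset\Lambda$, let $N^{\Lambda'}(m)$ be the largest number of classifications of $m$ inputs produced by $\Lambda'$. Its logarithm is the growth function $G^{\Lambda'}(m)$.

Write $A_\alpha=\{z:y\ne\varphi(x,\alpha)\}$. As in [3, equation (5)], reliability of the labels means that the events $z\in A_\alpha\cap C$ and $x\in T_\alpha$ coincide almost surely, so that

$$\mathbf P(A_\alpha\cap C)=\mu(T_\alpha). \tag{4}$$

We need a form of the Vapnik–Chervonenkis inequality, which we prove in full by joining two known arguments. One is symmetrization by Jensen's inequality, recently used for relative deviations by Portier [6]. The other is Serfling's estimate for sampling without replacement [7], in the reverse martingale form of Bardenet and Maillard [8, Proposition 2.3].

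**Lemma 3.** *Suppose a family $\mathcal A$ of events cuts out at most $N$ subsets from any $2l$ points. Let $\nu_j(A)$ be the frequency of $A$ among $z_1,\dots,z_j$, and let $S=\sup_{A\in\mathcal A}(\mathbf P(A)-\nu_l(A))$. Then, for $t>0$,*

$$\mathbf P\{S\ge t\}\le N e^{-l^2t^2/(l+1)} .$$

*Proof.* Draw $l$ further independent examples. Given the first $l$, the variable $2(\nu_{2l}(A)-\nu_l(A))$ has mean $\mathbf P(A)-\nu_l(A)$. For $\lambda>0$, Jensen's inequality therefore gives

$$\mathbf E\,e^{\lambda S}\le\mathbf E\sup_{A\in\mathcal A}e^{2\lambda(\nu_{2l}(A)-\nu_l(A))}. \tag{5}$$

A uniform random permutation of the $2l$ examples preserves their joint law. Fix the examples, average over the permutation, and bound the supremum by the sum over the at most $N$ binary strings cut out by $\mathcal A$.

Let $b_1,\dots,b_{2l}$ be one such string after permutation, and let $M_j$ be the mean of its first $j$ entries. Then

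$$M_{j+1}-M_j=(b_{j+1}-M_{j+1})/j .$$

Given $b_{j+2},\dots,b_{2l}$, the values $M_{j+1},\dots,M_{2l}$ are fixed and $b_{j+1}$ is Bernoulli with mean $M_{j+1}$. A Bernoulli variable $b$ with mean $p$ satisfies Hoeffding's bound $\log\mathbf E\,e^{s(b-p)}\le s^2/8$: the left side and its derivative vanish at $s=0$, and its second derivative is a Bernoulli variance, hence at most $1/4$. Applying this for $j=l,\dots,2l-1$ in turn,

$$\log\mathbf E\,e^{2\lambda(M_{2l}-M_l)}\le\frac{\lambda^2}2\sum_{j=l}^{2l-1}\frac1{j^2}\le\frac{\lambda^2(l+1)}{2l}\sum_{j=l}^{2l-1}\frac1{j(j+1)}=\frac{\lambda^2(l+1)}{4l^2}.$$

So the right side of (5) is at most $Ne^{\lambda^2(l+1)/(4l^2)}$. Markov's inequality with $\lambda=2l^2t/(l+1)$ completes the proof. $\square$

**Theorem 3.** *For all $l\ge1$ and $\varepsilon>0$, the probability in (3) is at most*

$$N^{\Lambda_\tau}(2l)\,e^{-l^2\varepsilon^2/(l+1)}+N^{\Lambda_\infty}(2l)\,e^{-l^2\tau^2/(l+1)}. \tag{6}$$

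*If $l\ge3$ or $l\tau\ge1$, it is also at most*

$$4N^{\Lambda_\tau}(2l)\,e^{-l(\varepsilon-1/l)^2}+4N^{\Lambda_\infty}(2l)\,e^{-l(\tau-2/l)^2}. \tag{7}$$

*Proof.* Suppose $R_\tau(\alpha)-R_{\tau,emp}(\alpha)>\varepsilon$. If $\alpha\in\Lambda_\tau$, then $\mathbf P(A_\alpha)-\nu_l(A_\alpha)>\varepsilon$. If $\alpha\in\Lambda_\infty$, the empirical risk must be finite, so $\nu_l(A_\alpha\cap C)=0$, whereas $\mathbf P(A_\alpha\cap C)\ge\tau$ by (4). Applying Lemma 3 to these two families, with $t=\varepsilon$ and $t=\tau$, gives (6).

Either case is impossible when its threshold $t$ exceeds $1$. To obtain (7), it therefore suffices to compare exponents for $0<t\le1$ and $k\in\{1,2\}$:

$$l\Big(t-\frac kl\Big)^2-\frac{l^2t^2}{l+1}\le t^2-2kt+\frac{k^2}l .$$

For $k=1$ the right side is at most $1$. For $k=2$ it is at most $4/3$ if $l\ge3$, and at most $1$ if $lt\ge1$. All these values are below $\log4$. $\square$

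Bound (7) is the one stated in [3, Theorem 3], where no restriction on $l$ is mentioned. Some restriction is necessary. For a single classifier with $\mu(T_\alpha)=\tau=0.01$ and $l\in\{1,2\}$, the probability equals $0.99^l$, while (7) is below $0.6$ for large $\varepsilon$.

If the classifiers have finite VC dimension $h$, the Sauer–Shelah lemma gives $N^\Lambda(m)\le(m+1)^h$. Then (6) tends to zero, and ERM is strictly consistent by Theorem 2.

## 5 A computable version of the empirical risk

Since $R_{\tau,emp}$ involves the unknown measure $\mu$, Muselli and Ruffino also consider the empirical risk $R'_{emp}$ of the loss $Q'$. The argument of Lemma 1 yields their Corollary 1, in which we make the consistency hypothesis explicit. Assume (4) and let $\Lambda_0=\{\alpha:\mu(T_\alpha)=0\}$.

**Corollary 1.** *If the conditions of Theorem 2 hold and $\inf_{\Lambda_0}R_\tau\le\inf_{\Lambda_\tau\setminus\Lambda_0}R_\tau$, then*

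$$\inf_{\alpha\in\Lambda}R'_{emp}(\alpha)\xrightarrow[l\to\infty]{\mathbf P}\inf_{\alpha\in\Lambda}R_\tau(\alpha).$$

*Proof.* Put $r'_l=\min\{R'_{emp},2\}$ and $d=\inf_\Lambda r-\inf_\Lambda r'_l$. Since $r'_l\ge r_l$, we have $d\le\Delta_l$. For each $\alpha\in\Lambda_0$ we have $r'_l(\alpha)=r_l(\alpha)$ almost surely, and $r=2$ on $\Lambda_\infty$. Hence

$$\mathbf E\inf_\Lambda r'_l\le\inf_{\Lambda_0}r=\inf_\Lambda r,$$

that is, $\mathbf E\,d\ge0$. As in Lemma 1, $\mathbf E|d|\le2\,\mathbf E\,\Delta_l\to0$. $\square$

## References

1. V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* **16** (1971) 264–280.
2. V. N. Vapnik. *Statistical Learning Theory.* (1998) New York: Wiley.
3. M. Muselli and F. Ruffino. Consistency of empirical risk minimization for unbounded loss functions. In *Biological and Artificial Intelligence Environments.* (2005) Springer.
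4. W.-K. Mak, D. P. Morton and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* **24** (1999) 47–56.
5. S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research* **11** (2010) 2635–2670.
6. F. Portier. A uniform relative deviation inequality for VC-subgraph classes. (2026) arXiv:2607.11719.
7. R. J. Serfling. Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* **2** (1974) 39–48.
8. R. Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. *Bernoulli* **21** (2015) 1361–1385.
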